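# Almost Linear Exact Descriptions of the Convexity Constraint on Arbitrary Planar Sets of Rational Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract :** The restrictions of convex functions to $N$ points of the plane form a polyhedral cone, whose usual description requires about $N^2$ linear inequalities. We prove that if the coordinates are rational numbers of $B$ bits, then for every $\varepsilon>0$ this cone has an exact linear description, with auxiliary variables, by $B^{A(\varepsilon)}N^{1+\varepsilon}$ inequalities. The same holds for the cone of values and subgradients. Nothing is assumed about the distribution of the points, and the exponent of $N$ is optimal up to $\varepsilon$. The result concerns the number of inequalities, not the running time of an algorithm.

**Keywords :** convexity, unstructured meshes, extended formulations, convex regression, crossing families

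**AMS Classification Codes :** 65K10, 90C05, 26B25, 52C45

## 1 Introduction

Consider the minimization of a functional $J(u)$ over the convex functions on a planar domain. The monopolist's problem of Rochet and Choné [16] is of this kind, and so is least squares regression under a convexity constraint.

Choné and Le Meur [6] showed that convex $P_1$ finite elements on a prescribed sequence of meshes may fail to converge. They pointed to the convergent method of Carlier, Lachand-Robert and Maury [5], which only requires the nodal values to be those of some convex function. They also identified its drawback: it needs about $N^2$ constraints for $N$ nodes. The same count arises when subgradients are unknowns too, as in [7]. One then attaches an affine function $\ell_x$ to each node and imposes
$$\ell_x(y)\le \ell_y(y)\qquad\text{for all nodes }x,y.$$
In economics, these are the incentive compatibility constraints.

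Removing redundant constraints does not help: Mirebeau [13] proved that on a grid the cone has about $N^2$ facets. Later methods therefore change the cone, or adapt it to the solution (see section 5.4). However, a cone with many facets may be the projection of a cone with few. This leaves open the question raised by [6]: is exact discrete convexity intrinsically of quadratic size?

We show that it is not. For any $N$ points of the plane with rational coordinates of $O(\log N)$ bits, $N^{1+o(1)}$ inequalities suffice. The points may be the nodes of an unstructured or strongly graded mesh, or clustered statistical data. The description is exact and depends only on the points.

The proof groups the segments $[x,y]$ into thin tubes. The constraints in a tube are hard to certify only if the function has a crease along it. In that case, every tube that crosses this one has a large slack. Pairwise crossing tubes can therefore share one set of variables. We must arrange *all* the segments of an arbitrary point set in few crossing families, and we must make tubes with different point configurations share the same inequalities.

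Section 2 states the theorem and introduces the tubes. Section 3 constructs the crossing families. Section 4 proves the estimate on the slack. Section 5 carries out the sharing, completes the proof and discusses earlier work. Section 6 concludes.

## 2 The discrete cones

### 2.1 Statement of the result

Let $X\subset\mathbb R^2$ have $N$ points. A *datum* is a family $(\ell_x)_{x\in X}$ of affine functions such that, with $u_y=\ell_y(y)$,
$$u_y-\ell_x(y)\ge 0\qquad(x,y\in X).$$
The data form a cone $\mathcal G(X)$. The corresponding vectors $u$ form the cone $\mathcal C(X)$ of restrictions to $X$ of convex functions, since $\max_x\ell_x$ is a convex extension of $u$.

A *description of size $R$* of a cone is a system of $R$ linear inequalities and any number of linear equations, possibly with auxiliary variables, whose solution set projects onto the cone.

**THEOREM 1** *For every $\varepsilon>0$ there is a number $A$ with the following property. Let $B\ge2$. Let $X$ be a set of $N$ points of the plane whose coordinates are rational, with numerators and denominators at most $2^B$ in absolute value. Then $\mathcal G(X)$ and $\mathcal C(X)$ have descriptions of size at most $B^AN^{1+\varepsilon}$.*

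At least $N-3$ inequalities are necessary, because $\mathcal C(X)$ has dimension $N$ and its lineality space has dimension at most 3.

A *dictionary* is a finite set of nonnegative functions on $\mathcal G(X)$, not necessarily linear. We write $F\succeq G$ if $F-G$ is a combination of dictionary functions with nonnegative constant coefficients. We use the easy half of Yannakakis' theorem [20].

**LEMMA 2** *If $u_y-\ell_x(y)\succeq0$ for all $x\ne y$, with a dictionary of $R$ functions, then both cones have descriptions of size $R$.*

**Proof of Lemma 2.** Replace each dictionary function by a nonnegative variable, and impose the representations of the $u_y-\ell_x(y)$ as equations. □

We fix integers $m\ge2$ and $M\ge1$, to be chosen in terms of $\varepsilon$, and set
$$n=m^2,\qquad k=\lceil N^{1/M}\rceil .$$
We use the following conventions.

- The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ and the word "bounded" may depend on $m$ and $M$.
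- $F\lesssim G$ means $F\le B^{O(1)}G$.
- A quantity is *moderate* if it is $\lesssim k^{a}$, where $a$ depends on $m$ **only**.

Note that $\log N=O(B)$. We may assume that $k$ exceeds any given $B^{O(1)}$. Otherwise $N\lesssim1$, and the original inequalities prove the theorem.

### 2.2 Pairs and boxes

Write points as $z=(t_z,s_z)$. A *pair* is $\sigma=(x,y)$, where $x,y\in\mathbb R^2$, $|t_x|\le1/20$ and $|t_y-1|\le1/20$. Let $o_\sigma(z)$ be the signed vertical distance of $z$ above the line $xy$.

A *shape* is a quadruple $\omega=(p,q,e,e')$ with
$$p,q\ge0,\qquad 0<e,e'\le1,\qquad eq\le p,\qquad e'p\le q .$$
Shapes are stable under multiplication by $\rho\in(0,1]$ and under componentwise minima. Define two parallelograms,
$$U_\omega(\sigma)=\{|t_z-t_x|\le e,\ |o_\sigma(z)|\le p\},\qquad V_\omega(\sigma)=\{|t_z-t_y|\le e',\ |o_\sigma(z)|\le q\}.$$
A pair $\sigma'$ is *$H\omega$-close* to $\sigma$ if it belongs to $U_{H\omega}(\sigma)\times V_{H\omega}(\sigma)$.

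In that case, for $H\ge1$, the two slopes differ by at most $2H(p+q)$. The two lines therefore differ by at most $CH^2p$ at $t_x$ and $CH^2q$ at $t_y$, so
$$|o_{\sigma'}(z)-o_\sigma(z)|\le CH^2\big(p|t_y-t_z|+q|t_z-t_x|\big).\tag{1}$$
In particular, closeness is symmetric and transitive up to replacing $H$ by $(2H)^C$.

For $p,q>0$, the *rounding* $\bar\sigma$ of $\sigma$ at shape $\omega$ is defined in two steps. First round $t_x$ and $t_y$ down to $e\mathbb Z$ and $e'\mathbb Z$. Then round the heights of the line $\sigma$ at these new abscissas down to $p\mathbb Z/10$ and $q\mathbb Z/10$. We only do this when $|t_x|,|t_y-1|,e,e'\le1/100$. Then $\bar\sigma$ is a pair, and $\sigma$ is $\omega$-close to it.

**LEMMA 3** *(i) The pairs $H\omega$-close to a given pair have at most $(2H)^C$ roundings at shape $\omega$. A list of this length containing them is obtained by trying the nearby grid abscissas and heights.*

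*(ii) Suppose that $\sigma_i$ is $H\omega_i$-close to $\sigma$ for each $i$. From the $\sigma_i$ and $\omega_i$ one obtains explicitly a pair that is $(2H)^C\min_i\omega_i$-close to $\sigma$.*

**Proof of Lemma 3.** Part (i) follows from (1). For (ii), let $p_i$ be the smallest $p$ and $q_l$ the smallest $q$. Join the left end of $\sigma_i$ to the right end of $\sigma_l$. Since $e_iq_l\le p_i$ and $e_l'p_i\le q_l$, this line is within $CH^2p_i$ of $\sigma$ at $t_x$, and within $CH^2q_l$ at $t_y$. On this line, take the left abscissa of the pair with the smallest $e$ and the right abscissa of the pair with the smallest $e'$. □

### 2.3 Cells

A *polygon* is an intersection of a bounded number of open or closed half-planes. We fix a map $\phi:X\to\mathbb Z/k^M\mathbb Z$. For a power $r\le k^M$ of $k$, put $X_{r,b}=\{\phi\equiv b \bmod r\}$.

We choose $\phi$ so that, for an integer $D=O(B)$, every intersection $Y$ of $X$ with a polygon satisfies, for all $r$ and $b$,
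$$|Y\cap X_{r,b}|\le D+6|Y|/r,\qquad\qquad Y\cap X_{r,0}=\emptyset\ \Longrightarrow\ |Y|<Dr.\tag{2}$$
A uniformly random $\phi$ works. Indeed there are $N^{O(1)}$ conditions, and by Chernoff's bound each fails with probability at most $2^{-D}$.

A *cell* consists of a pair $\bar\sigma=(\bar x,\bar y)$, called its *axis*, a shape $\omega$, and two sets
$$P\subset U:=U_\omega(\bar\sigma),\qquad Q\subset V:=V_\omega(\bar\sigma),$$
each the intersection of $X$ with a polygon. We write $U^+,V^+$ for the parallelograms defined by $2\omega$. The cell has *rank* $r$ if $|P|,|Q|\le Dr$. It is *flat* if $p=q=0$. Its *width* at $z$ is
$$W(z)=p|t_{\bar y}-t_z|+q|t_z-t_{\bar x}| .$$

Two non-flat cells *$\Lambda$-cross* if, for one choice of signs,
$$\pm o_{\bar\sigma_1}\ge\Lambda W_1\ \text{ on }V_2,\qquad \mp o_{\bar\sigma_1}\ge\Lambda W_1\ \text{ on }U_2,\tag{3}$$
and the same holds with the two cells exchanged.

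A cell $c$ is a *thin subcell of level $j$* of a given cell if $P_c\subset P$, $Q_c\subset Q$, the abscissas of $U_c^+$ are among those of $U^+$, and
$$q_c\le qk^{-j-1},\qquad V_c^+\subset V^+,\qquad V_c^+\text{ lies in a translate of }V^+/32.\tag{4}$$

We start from *root cells*, as in [4]. Consider all ordered couples of dyadic squares with the same side $h$, whose centres are between $1000h$ and $4000h$ apart. Only $O(B)$ values of $h$ are needed to cover all $(x,y)\in X^2$ with $x\neq y$. Each point then occurs in $O(B)$ couples.

For each couple, send the centres to $(0,0)$ and $(1,0)$ by a rational similarity. Replace $t$ by $t+2^{-CB}s$, so that distinct points of $X$ have distinct abscissas. The points in the two squares form a cell with axis $((0,0),(1,0))$ and shape $(2^{-9},2^{-9},2^{-9},2^{-9})$. Its rank is the least power of $k$ that is at least $|P|+|Q|$. We treat each root separately, in these coordinates.

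## 3 A geometrical decomposition

**LEMMA 4** *Let $1\le\Lambda\lesssim1$. A non-flat cell of rank $r\ge k^{n+1}$, descending from a root, has thin subcells, called its children, with the following properties.*

*(i) The products $P_c\times Q_c$ cover $P\times Q$.*

*(ii) Each non-flat child has a level $j\in[m,n]$ and rank $r/k^j$.*

*(iii) The non-flat children of level $j$ can be coloured with $\lesssim k^{j(1+2/m)}$ colours, so that any two of the same colour $\Lambda$-cross.*

The proof occupies this section. Denote the axis of the cell by $\bar\sigma_0=(\bar x_0,\bar y_0)$ and its shape by $\omega_0=(p_0,q_0,e_0,e_0')$. Let $\rho$ be a power of two comparable to $1/(C\Lambda)$, with $C$ large. A hat denotes rounding down to a power of two.

### 3.1 Samples, and three kinds of pairs

For $m\le j\le n+1$, the set $S_j$ of *samples* consists of $(P\cup Q)\cap X_{r/k^j,0}$ and of the auxiliary points $w$ with
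$$t_w=t_{\bar y_0}-2e_0',\qquad o_{\bar\sigma_0}(w)=iq_0k^{-j-1},\qquad i\in\mathbb Z,\quad |i|\le Ck^{j+1}.$$
These sets increase with $j$, and $|S_j|\lesssim k^{j+1}$. By (2),
$$\text{a polygon that avoids }S_j\text{ contains }\lesssim k\text{ points of }S_{j+1}.\tag{5}$$

Let $\sigma=(x,y)\in U\times V$; its ends need not belong to $X$. Put $d(z)=t_z-t_x$ and $d'(z)=t_y-t_z$. A point is *in the span* if both are positive. Taking minima over the points $w\in S_j$ in the span, define
$$p_j=\min\frac{|o_\sigma(w)|}{d'(w)},\qquad q_j=\min\frac{|o_\sigma(w)|}{d(w)} .$$
Let $w_j^-$ and $w_j^+$ attain these minima. The numbers $p_j,q_j$ measure how far the segment can turn about $y$ or about $x$ before it meets a sample. They do not increase with $j$. By (1), the auxiliary points ensure that
$$q_j\le q_0k^{-j-1}.\tag{6}$$

A *witness of level $j$* is a point $w\in S_{j+1}$ in the span such that
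$$|o_\sigma(w)|\le2\min\big(p_jd'(w),\,q_jd(w)\big).$$
The pair is *clean* if it has no witness of any level $j\in[m,n]$. In particular, no sample then lies on its open segment.

Next let $w\in S_{j+1}$ be in the span, and write $d=d(w)$, $d'=d'(w)$. Let $\theta$ be the least of the following numbers:

- $q_0k^{-j-1}/d'$;
- $|o_\sigma(z)|/d$, for $z\in S_j$ with $0<d(z)\le d/2$;
- $|o_\sigma(z)|/d'$, for $z\in S_j$ with $0<d'(z)\le d'/2$.

We say that $\sigma$ is *pinned by $w$ at level $j$* if
$$\theta>0\qquad\text{and}\qquad |o_\sigma(w)|\le5\theta dd'.\tag{7}$$

*Every pair is clean, or pinned at a level $j\in[m,n]$, or on a line through two samples.* Indeed, if its open segment contains exactly one sample, this sample pins it at level $n$. Suppose that it contains none, and that $w$ is a witness of level $j$. Since $t_y-t_x\ge0.9$, the definitions and (6) give $\theta\ge0.45\min(p_j/d,\,q_j/d')$. This implies (7).

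### 3.2 The children

For each line through two samples and each integer $|i|\le1/\rho$, form a flat cell of shape $(0,0,e_0,\rho e_0')$. Its axis lies on that line, with abscissas $t_{\bar x_0}$ and $t_{\bar y_0}+i\rho e_0'$. Its point sets are $P\cap U_c$ and $Q\cap V_c$. Keep it if it satisfies (4). To the other two kinds of pairs we attach *labels*.

**Pinned pairs.** Put
$$\omega_w=(\hat d\hat\theta,\ \hat d'\hat\theta,\ \hat d,\ \hat d'),\qquad\omega_c=\rho\min(\omega_0,\omega_w).$$
The label consists of $j,w,\hat d,\hat d',\hat\theta$ and the rounding $\bar\sigma_c$ of $\sigma$ at shape $\omega_c$. Its level is $j$.

Such a pair can be located from few data. If $\theta$ is attained by a sample $z$, then by (7) the slope of $wz$ is within $C\theta$ of the slope of $\sigma$. Otherwise, let $z$ be the point of the line $\bar\sigma_0$ with abscissa $t_{\bar y_0}+e_0'$. The two slopes then differ by at most $Ck^{j+1}\theta$, so one further integer of size $Ck^{j+1}$ gives the slope within $C\theta$.

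Draw the line through $w$ with this approximate slope. On it, take the pair whose two abscissas are as near to $t_w$ as the definition of a pair allows. This pair is $C\omega_w$-close to $\sigma$.

**Clean pairs.** The *type* of a clean pair is $(\hat p_j,\hat q_j)_{m\le j\le n}$. With the convention $p_{m-1}=p_m$ and $q_{m-1}=q_m$, put
$$\omega_j=\Big(\hat p_j,\ \hat q_j,\ \min\big(1,\hat p_j/\hat q_{j-1}\big),\ \min\big(1,\hat q_j/\hat p_{j-1}\big)\Big),\qquad \omega_c=\rho\min(\omega_0,\omega_m,\dots,\omega_n).$$
The label consists of the type, the roundings $\bar\sigma_j$ at the shapes $\rho\omega_j$, and the rounding $\bar\sigma_c$ at shape $\omega_c$. Its level is $n$.

The point $w_j^-$ is not a witness of level $j$, nor of level $j-1$ if $j>m$. Since $|o_\sigma(w_j^-)|=p_jd'(w_j^-)$, this gives the first of the inequalities
$$2q_{j-1}\,d(w_j^-)<p_j\,d'(w_j^-),\qquad 2p_{j-1}\,d'(w_j^+)<q_j\,d(w_j^+).\tag{8}$$
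The second is symmetric. In particular $w_j^-$ is strictly to the left of $w_j^+$.

Suppose that the line $w_j^-w_j^+$ differs from $\sigma$ by $\xi p_j$ at $t_x$ and by $\eta q_j$ at $t_y$. Evaluating at the two samples and using (8), we get
$$|\xi|\le1.1+|\eta|/2,\qquad |\eta|\le1.1+|\xi|/2 .$$
Thus $|\xi|,|\eta|\le2.2$. On this line, take the pair whose left and right abscissas are nearest to those of $w_j^-$ and $w_j^+$. By (8), it is $C\omega_j$-close to $\sigma$.

**The cell of a label.** For pairs in $P\times Q$, all the hatted numbers lie between $2^{-O(B)}$ and $2^{O(B)}$. We only consider labels in this range. Each label realized by some pair of $U\times V$ gives one child, with axis $\bar\sigma_c$ and shape $\omega_c$.

If the label has level $j$, let $t^-$ be the largest abscissa in $S_j\cap U_c$ and $t^+$ the smallest in $S_j\cap V_c$. For empty sets, take $-\infty$ and $+\infty$ respectively. Define
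$$P_c=P\cap U_c\cap\{t\ge t^-\},\qquad Q_c=Q\cap V_c\cap\{t\le t^+\}.$$
Apart from at most one point on the cutting line, each set avoids $S_j$. By (2), the child has rank $r/k^j$.

Let $\sigma=(x,y)$ realize the label. Every pair of $U_c^+\times V_c^+$ is $C\omega_c$-close to $\sigma$. By the definition of $\theta$, or of $p_n$ and $q_n$, no point of $S_j\cap(U_c\cup V_c)$ is in the span of $\sigma$. Hence $\sigma\in P_c\times Q_c$ whenever $\sigma\in P\times Q$.

The bound on $q_c$ in (4) follows from the definition of $\theta$, or from (6). The slopes of $\sigma$ and $\bar\sigma_0$ differ by at most $2(p_0+q_0)$, and $\omega_c\le\rho\omega_0$. Therefore
$$V_c^+\subset y+C\rho\,(V-\bar y_0).$$
Together with $e_c\le\rho e_0$, this shows that the child is a thin subcell. The same inclusion holds for a flat cell containing a pair of $P\times Q$, so these cells are kept. Parts (i) and (ii) are proved.

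### 3.3 Colouring the pinned labels

Fix $j,w,\hat d,\hat d',\hat\theta$. For each $j$ there are $\lesssim k^{j+2}$ choices. Let $I$ be the integer part of the slope of $\bar\sigma_c$ divided by $\hat\theta$.

By (7), realizing pairs with the same $I$ are $C\omega_w$-close to each other. They are also $C\omega_0$-close. By Lemma 3, $\lesssim1$ labels share a given $I$; number them. The colour of a label consists of the fixed data, this number, and $I$ modulo a large constant $H$.

Take two labels of the same colour. By (1) and (7), every line joining the two parallelograms of either cell passes within $C\hat\theta\hat d\hat d'$ of $w$. Two such lines, one from each cell, have slopes differing by at least $(H-C)\hat\theta$, with a fixed sign.

Hence $o_{\bar\sigma_{c_1}}$ has opposite signs on $U_{c_2}$ and $V_{c_2}$. Its absolute value there is at least $\hat\theta\hat d$ and $\hat\theta\hat d'$ respectively. The width of $c_1$ there is at most $C\rho\hat\theta\hat d$ and $C\rho\hat\theta\hat d'$. This proves (3). Finally, $j+2\le j(1+2/m)$.

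### 3.4 Colouring the clean labels

Fix a type, an index $j\in[m,n-1]$ and the rounding $\bar\sigma_j=(\bar x,\bar y)$. The clean pairs with these data form a *class*. Write
$$p=\hat p_j,\quad q=\hat q_j,\quad p'=\hat p_{j+1},\quad q'=\hat q_{j+1}.$$
Let $\alpha(z)$ be the slope of $z\bar y$, and $\beta(z)$ the slope of $\bar xz$. If a pair $\tau$ has left end $z$ and $|o_\tau(\bar y)|\le C\rho q$, then for $t_{z'}<t_{\bar y}$,
$$\big|o_\tau(z')-(\alpha(z)-\alpha(z'))(t_{\bar y}-t_{z'})\big|\le C\rho q\,|t_z-t_{z'}|.\tag{9}$$
We give the estimates for left ends. Those for right ends are symmetric, with the sign of the main term in (9) reversed.

**Step 1: the ends are ordered transversally.** We claim that any two pairs $\sigma=(x,y)$ and $\sigma'=(x',y')$ of the class satisfy
$$q|t_x-t_{x'}|\le C\big(|\alpha(x)-\alpha(x')|+p'\big),\qquad p|t_y-t_{y'}|\le C\big(|\beta(y)-\beta(y')|+q'\big).\tag{10}$$

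Suppose $t_x\le t_{x'}$. Since $q|t_x-t_{x'}|\le\rho\min(p,q)$, we may assume $p'\le\min(p,q)/100$.

Let $w$ be the point $w_{j+1}^-$ of $\sigma'$. By (8), $0<t_w-t_{x'}\le2p'/q$. Thus $w$ is in the span of $\sigma$, and $t_y-t_w\ge1/2$. We have $|o_{\sigma'}(w)|\le2.2p'$, and the two lines differ by at most $\rho q$ at $t_{\bar y}$. It follows that
$$|o_\sigma(w)|\le3p'+|o_\sigma(x')|\le3p'+C\rho p\le p.$$
So $w$ satisfies, for $\sigma$, the first of the two bounds that define a witness of level $j$. Since $\sigma$ is clean, it violates the second:
$$2q(t_{x'}-t_x)<|o_\sigma(w)|\le 3p'+|o_\sigma(x')|.$$
Estimate the last term by (9) and absorb the error. This proves (10).

**Step 2: there are few transversal positions.** We claim that, over the class, the values $\alpha(x)$ lie in $\lesssim k$ intervals of length $p'$. Since $|\alpha(x)-\alpha(\bar x)|\le C\rho p$, we may assume that $p'/p$ is below a small absolute constant.

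Put $\eta=\min(1,q/p)$, so that $|t_y-t_{\bar y}|\le\rho\eta$. For $w=w_{j+1}^-$, inequality (8) gives $q\,d(w)<p'd'(w)$. Hence $d'(w)\ge0.45\eta$, and (9) yields
$$|\alpha(w)-\alpha(x)|\le Cp'.$$
Let $t_*$ be the infimum of $t_x$ over the class. All these points $w$ belong to the polygon
$$\Theta=\{z:\ t_*<t_z\le t_{\bar y}-\eta/3,\ \ |\alpha(z)-\alpha(\bar x)|\le p/10\}.$$

Each $z\in\Theta$ is in the span of some pair $\sigma$ of the class. For this pair, (9) gives
$$|o_\sigma(z)|\le\tfrac14p\,d'(z)+C\rho q\,d(z)<\max\big(p_jd'(z),\,q_jd(z)\big).$$
So $z\notin S_j$. By (5), $\Theta$ contains $\lesssim k$ points of $S_{j+1}$, which proves the claim.

**Step 3: the colours.** Write $\bar\sigma_{j+1}=(\bar x',\bar y')$ and set
$$I=\lfloor\alpha(\bar x')/p'\rfloor,\qquad I'=\lfloor\beta(\bar y')/q'\rfloor .$$
By (9), every $z\in U_c\cup\{\bar x'\}$ satisfies, for a realizing pair $(x,y)$,
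$$|\alpha(z)-\alpha(x)|+q|t_z-t_x|\le C\rho p'.\tag{11}$$
By Step 2, each of $I$ and $I'$ takes $\lesssim k$ values in the class. Let $\operatorname{rk}I$ and $\operatorname{rk}I'$ be their positions in the increasing lists of these values.

By (9), (10) and (11), pairs with the same $(I,I')$ are $C\omega_{j+1}$-close. So $\lesssim1$ roundings $\bar\sigma_{j+1}$ share a given $(I,I')$; number them. The *$j$-th partial colour* consists of this number and
$$\big(I\bmod3,\ \ I'\bmod3,\ \ \operatorname{rk}I-\operatorname{rk}I'\big).$$
It takes $\lesssim k$ values.

The colour of a clean label consists of:

- its type and $\bar\sigma_m$;
- all its partial colours;
- the number of $\bar\sigma_c$ among the $\lesssim1$ final roundings compatible with $\bar\sigma_m,\dots,\bar\sigma_n$.

We use colours distinct from those of section 3.3. By section 3.2 and Lemma 3, the type and the two samples $w_m^\pm$ determine $\bar\sigma_m$ up to $\lesssim1$ choices. The number of colours is therefore
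$$\lesssim k^{2m+2}k^{n-m}\le k^{n(1+2/m)}.$$

Take two distinct labels of the same colour, and let $j+1$ be the first index at which their roundings differ. Their couples $(I,I')$ differ. The differences of positions agree, so $I$ and $I'$ both differ in the same direction, by at least 3. Say they are larger for the second label.

Let $z$ be the left end of $\bar\sigma_{c_1}$ and let $z'\in U_{c_2}$. By (10) and (11),
$$\Delta:=\alpha(z')-\alpha(z)\ge p',\qquad q|t_z-t_{z'}|\le C\Delta .$$
Then (9) gives $o_{\bar\sigma_{c_1}}(z')\le-\Delta/2$, while $W_{c_1}(z')\le C\rho\Delta$. Symmetrically, $o_{\bar\sigma_{c_1}}\ge W_{c_1}/(C\rho)$ on $V_{c_2}$. The same argument applies with the cells exchanged. This proves (3), and Lemma 4. □

## 4 Convex data on crossing cells

Fix a datum. A *state of size $\kappa>0$* on a non-flat cell consists of affine functions $f_x$ ($x\in P$) and numbers $g_y$ ($y\in Q$) such that, for some affine function $\ell_*$:

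- $g_y=\min(u_y-\ell_*(y),\,2\kappa)\ge0$;
- each $x$ is either *dead*, with $f_x=-\kappa$, or *live*, with $f_x=\ell_x-\ell_*$ and $-7\kappa\le f_x\le\kappa$ on $V^+$.

A state is thus a truncation of the datum. It satisfies $f_x(y)\le g_y$.

**LEMMA 5** *Let $\Lambda\ge C$ and $k\ge C\Lambda$, and let a state of size $\kappa$ be given. Each thin subcell $c$ of level $j$ can be declared easy or hard, and given an affine function $L_c$ and a number $\mu_c\in[0,\kappa/4]$, such that $|L_c|\le8\kappa$ on $V$ and*
$$f_x\le L_c+f_x^c\ \text{ on }V_c\quad(x\in P_c),\qquad L_c(y)+g_y^c+\mu_c\le g_y\quad(y\in Q_c).\tag{12}$$
*If $c$ is easy, then $f^c=g^c=0$. If $c$ is hard, then $(f^c,g^c)$ is a state on $c$ of size $\kappa_c\le C\kappa k^{-j-1}$. Flat subcells are easy.*

*If $c_1$ is hard and $\Lambda$-crosses $c_2$, then $c_2$ is easy and $\mu_{c_2}\ge\Lambda\kappa_{c_1}/C$.*

**Proof of Lemma 5.** By (4), each live $f_x$ oscillates by at most $\kappa/4$ on $V_c^+$. Suppose that no live $x\in P_c$ has $f_x>-\kappa/2$ at the centre of $V_c$. We then declare $c$ easy, with $L_c=-\kappa/4$ and $\mu_c=\kappa/4$.

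Otherwise, let the live point $x^*\in P_c$ maximize $f_x$ at that centre. Put
$$\kappa_c=\max_{x\in P_c\text{ live}}\ \max_{V_c^+}\,(f_x-f_{x^*}),\qquad \gamma_c=\inf_{y\in Q_c}\big(g_y-f_{x^*}(y)\big).$$

Suppose $\kappa_c>0$, and let $h=\ell_x-\ell_{x^*}$ attain it. This function is nonpositive at the centre, so it vanishes somewhere in $V_c^+$. It also vanishes in $U_c$, because $h(x)\ge0\ge h(x^*)$. Hence $h=\nu o_\tau$ for a number $\nu$ and a pair $\tau\in U_c\times V_c^+$. By (1),
$$\kappa_c\le\max_{V_c^+}|h|\le C|\nu|q_c.\tag{13}$$
Since $|h|\le8\kappa$ on $V^+$, we have $|\nu|\le4\kappa/q$. Thus $\kappa_c\le C\kappa k^{-j-1}\le\kappa/4$. It also follows that $\kappa_c=0$ for flat cells.

If $\gamma_c\ge2\kappa_c$, declare $c$ easy, with $L_c=f_{x^*}+\kappa_c$ and $\mu_c=\min(\gamma_c/2,\kappa/4)$.

If $\gamma_c<2\kappa_c$, declare $c$ hard, with $L_c=f_{x^*}$ and $\mu_c=0$. The new state has size $\kappa_c$ and reference function $\ell_{x^*}$. A point $x$ stays live if it was live and $\ell_x-\ell_{x^*}>-\kappa_c$ somewhere on $V_c$. This difference is at most $\kappa_c$ on the doubled parallelogram $V_c^+$, so it is then at least $-7\kappa_c$ there.

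In both cases, (12) follows from the definitions and from the bounds $-3\kappa/4\le f_{x^*}\le\kappa$ on $V_c^+$.

Now let $c_1$ be hard and $\Lambda$-cross $c_2$. We use the subscripts 1 and 2 for these cells, and take $x,x^*,h,\nu$ as above for $c_1$. By hardness, some $y_1\in Q_1$ has $u_{y_1}-\ell_{x^*}(y_1)<2\kappa_1$. By (13),
$$u_{y_1}-\ell_z(y_1)\le C|\nu|q_1\qquad\text{for }z\in\{x,x^*\}.$$

Let $(x_2,y_2)\in P_2\times Q_2$ and put $Y=|o_{\bar\sigma_1}(y_2)|$. By (3),
$$Y\ge0.9\Lambda q_1,\qquad |o_{\bar\sigma_1}(x_2)|\ge0.9\Lambda q_1|t_{x_2}-t_z|\quad(z\in U_1).$$
By (1) and (3), for every $\tau\in U_1\times V_1^+$ the ratio $o_\tau/o_{\bar\sigma_1}$ lies in $[1/2,3/2]$ at $x_2$ and at $y_2$. In particular $|h(y_2)|\ge|\nu|Y/2$. Let $x_1\in\{x,x^*\}$ be the point whose affine function is smaller at $y_2$. Then
$$u_{y_2}-\ell_{x_1}(y_2)\ge|\nu|Y/2.\tag{14}$$

Each of the lines $x_1y_1$ and $x_2y_2$ separates the ends of the other segment, so the segments cross. We therefore have an affine relation
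$$y_2=\lambda_1x_1+\lambda_2y_1-\lambda_3x_2,\qquad\lambda_i>0 .$$
Applying $o_{(x_1,y_1)}$ gives $\lambda_3\le3Y/|o_{\bar\sigma_1}(x_2)|$. Comparing abscissas then gives
$$\lambda_2\le2+2\lambda_3|t_{x_2}-t_{x_1}|\le CY/(\Lambda q_1).$$

The function $\ell_{x_2}-\ell_{x_1}$ is nonpositive at $x_1$, nonnegative at $x_2$, and at most $C|\nu|q_1$ at $y_1$. So it is at most $C|\nu|Y/\Lambda$ at $y_2$. With (13) and (14), we obtain
$$u_{y_2}-\ell_{x_2}(y_2)\ge|\nu|Y/4\ge\Lambda\kappa_1/C .$$

Note that $\Lambda\kappa_1\le\kappa$. If $c_2$ falls under the first case of the proof, we are done. Otherwise, the last estimate gives $\gamma_2\ge\Lambda\kappa_1/C$. If $c_2$ were hard, we would have $2\kappa_2>\Lambda\kappa_1/C$ and, by symmetry, $2\kappa_1>\Lambda\kappa_2/C$. This is impossible for large $\Lambda$. So $c_2$ is easy, with $\mu_2\ge\Lambda\kappa_1/C$. □

## 5 Sharing the inequalities

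Crossing cells contain different points, so their constraints have different coefficients. We shall store the coordinates of the points together with the state. Using the stored state for the wrong cell then causes an error, which is paid for by the slack $\mu_c$.

### 5.1 Encoding the cells

The *word* of a cell of rank $r$ is a binary string with a header and $r$ buckets. The header gives the axis and the shape. Bucket $b$ has $14D$ slots. They list the points of $(P\cup Q)\cap X_{r,b}$ in a fixed order, with their values of $\phi$; by (2), there is enough room. The recursion below has depth at most $M$, and $\Lambda\le k$. So the header and each slot take $O(B)$ bits.

A function of a word is *simple in* a set $I$ of positions if each output bit is given by a Boolean formula of moderate size in the bits of $I$. We use two known facts.

- Addition, multiplication, comparison, counting, sorting and integer division have circuits of bounded fan-in and logarithmic depth, hence formulas of polynomial size (see [2] for division). So a bounded number of rounds, each made of moderately many such operations, is simple.
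- Over the ordered field of reals, a first-order formula involving finite relations is equivalent, uniformly in these relations, to one whose quantifiers range only over the entries of the relations [3].

By the second fact, a first-order condition on the samples and on boundedly many parameters is simple, provided its form depends only on $m$.

**LEMMA 6** *For given rank, depth and $\Lambda$, there is a moderate set of indices $\iota$, each flat or of a level $j$, with the following properties.*

*(i) For each word $\mathsf a$, the index defines either nothing or a thin subcell $\mathsf a_\iota$. This alternative, the header of $\mathsf a_\iota$, and whether the point in a given slot belongs to $\mathsf a_\iota$, are simple in $O(B)$ positions.*

*(ii) Each child is $\mathsf a_\iota$ for one selected index. For a non-flat index of level $j$, the following are simple in $O(B^2k^{j+1})$ positions: whether it is selected, its colour, and the contents of a given bucket of the child, with the slots they come from.*

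*These sets of positions do not depend on $\mathsf a$.*

**Proof of Lemma 6.** A sample is named by its slot, or by its integer $i$ if it is auxiliary. A flat index names two samples and an integer, as in section 3.2.

A non-flat index names:

- the level and the hatted numbers;
- the samples, and possibly the integer, used in section 3.2 to locate the pair;
- an entry of the list given by Lemma 3, for each rounding in the label;
- the samples defining $t^\pm$, if any.

The number of named samples depends only on $m$, so the number of indices is moderate. The resulting cell is computed from the header and the named samples by boundedly many arithmetic operations. It is discarded unless it is a thin subcell. This proves (i).

A non-flat index is selected if its label is realized, its $t^\pm$ are correct, and it is the first such index with this label. Realization is a first-order condition on the four coordinates of a pair. At level $j$ it involves only the header and $S_{j+1}$, hence $k^{j+1}$ buckets.

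The colours of sections 3.3 and 3.4 are obtained from the realized labels by boundedly many rounds of sorting and counting. We number them in a palette that does not depend on $\mathsf a$. Finally, a bucket of the child is extracted from $k^j$ buckets of $\mathsf a$. Each bucket has $O(B^2)$ bits, which proves (ii). □

### 5.2 Comparing two words

Let $\mathsf a$ be a word that depends on the datum, and let $\zeta\ge0$ be a function of the datum. For a fixed word $\mathsf b$, let $\delta_I(\mathsf b)$ be the number of positions in $I$ where $\mathsf a$ and $\mathsf b$ differ. We assume that $|I|$ is moderate.

**LEMMA 7** *Each of the following holds, for all words $\mathsf b$ at once, after moderately many functions are added to the dictionary.*

*(i) Let the Boolean function $G$ be simple in $I$. Suppose that $F\ge-\zeta$, and that $F\ge0$ whenever $G(\mathsf a)=1$. If $G(\mathsf b)=1$, then $F\succeq-\zeta\delta_I(\mathsf b)$.*

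*(ii) Let $|z|\le\zeta$. Let $\lambda$ be a rational-valued function of the word with $|\lambda|\le1$, whose numerator and denominator have $O(B)$ bits and are simple in $I$. Then $(\lambda(\mathsf b)-\lambda(\mathsf a))z\succeq-C\zeta\delta_I(\mathsf b)$.*

**Proof of Lemma 7.** Suppose that $G$ has a formula with $R$ leaves. By Karchmer and Wigderson [10], the set $\{(\mathsf a,\mathsf b):G(\mathsf a)\ne G(\mathsf b)\}$ is a disjoint union of at most $2R$ products $\mathcal A\times\mathcal B$. On each of them, the two words differ at one fixed position of $I$. The complement of this set is a union of two more products.

Add the functions $\zeta\,\mathbf 1[\mathsf a\in\mathcal A]\,\mathbf 1[\mathsf a_i=v]$, for all these products, all $i\in I$ and $v\in\{0,1\}$. On a product of the first kind, $\delta_I-1$ counts the differences at the other positions. Hence
$$\zeta\delta_I(\mathsf b)\succeq\zeta\,\mathbf 1[G(\mathsf a)\ne G(\mathsf b)]\succeq0.\tag{15}$$
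For (i), add the nonnegative function $F+\zeta\,\mathbf 1[G(\mathsf a)=0]$ and use (15).

For (ii), first add the functions $(\zeta\pm z)\mathbf 1[G(\mathsf a)=v]$. With (15), they give
$$\pm(G(\mathsf b)-G(\mathsf a))z\succeq-\zeta\delta_I(\mathsf b).$$
Treating positive and negative parts separately, we may assume $\lambda\ge0$. Write $\lambda=n_1/n_0$, where $n_0\in[1,2)$ and $n_1\in[0,2)$ have $O(B)$ binary digits, all simple in $I$. With $z'=\lambda(\mathsf a)z$,
$$n_0(\mathsf b)\big(\lambda(\mathsf b)-\lambda(\mathsf a)\big)z=\big(n_1(\mathsf b)-n_1(\mathsf a)\big)z-\big(n_0(\mathsf b)-n_0(\mathsf a)\big)z'.$$
Apply the preceding inequality to each digit. The weights of the digits sum to at most 4, and $n_0(\mathsf b)\ge1$. □

### 5.3 Proof of the main result

For each root we build a tree of *stations*, which does not depend on the datum. The first station has the rank of the root. A station of rank $r\ge k^{n+1}$ has one successor of rank $r/k^j$ for each level $j$ and each colour of that level. The other stations are leaves. The depth is at most $M$.

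Put $\Gamma_i=(A_0B^2)^{M+1-i}$, where $A_0$ is large in terms of $m$ and $M$. At depth $i$ we apply Lemma 4 with $\Lambda=C\Gamma_{i+1}$. The constant is chosen so that Lemma 5 gives $\mu_{c_2}\ge2\Gamma_{i+1}\kappa_{c_1}$.

Given a datum, each station is either idle or holds a cell with a state. The first station holds the root. Its state has for $\ell_*$ one of the $\ell_x$, and $\kappa$ so large that nothing is truncated. A successor holds the hard child of its level and colour, if there is one. By Lemma 5 there is at most one. An idle station has $\kappa=0$ and an arbitrary word, and its successors are idle.

Each slot of a station has four *registers*, which are functions of the datum. They contain the values of $f_x$ at three corners of $V$, or the value $g_y$. Unused registers are zero.

Let $\mathsf b$ be the word of a cell with the rank and depth of the station, and let $(x,y)$ be one of its pairs of points. Let $\Sigma(\mathsf b,x,y)$ be the linear combination of registers that computes $g_y-f_x(y)$ using the slots and coordinates of $\mathsf b$. If the station holds the word $\mathsf a$, put
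$$E_\nu=\kappa\,\mathbf 1[\mathsf a_\nu\ne\mathsf b_\nu]$$
for each position $\nu$. An *error of weight $\Gamma$* is a nonnegative combination of the $E_\nu$ whose coefficients sum to at most $\Gamma$.

**LEMMA 8** *There is a dictionary, with $r$ times a moderate number of functions for each station of rank $r$, such that the following holds. At every station of depth $i$, and for every $(\mathsf b,x,y)$, there is an error $E$ of weight $\Gamma_i$ with*
$$\Sigma(\mathsf b,x,y)+E\succeq0 .$$

**Proof of Lemma 8.** At a leaf, consider any two slots. Add the function equal to $g_y-f_x(y)$ when they hold points $x\in P$ and $y\in Q$, and to zero otherwise. It is a combination of four registers whose coefficients have absolute value at most $C$ and are simple in $O(B)$ positions. Lemma 7(ii) replaces the coefficients of $\mathsf a$ by those of $\mathsf b$, with an error of weight $O(B)$. The rank of a leaf is moderate, so the cost is moderate.

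Consider now another station, and assume the result for its successors.

*First stage.* Apply Lemma 5 to each subcell $\mathsf a_\iota$. Introduce further registers for $\mu_\iota$, for $L_\iota$ at three corners of $V$, and for $f^\iota,g^\iota$. The last ones are indexed by the slots of $\mathsf a$, and $f^\iota_x$ is recorded at three corners of $V_\iota$. Undefined registers are zero. For each index, add to the dictionary $\mu_\iota$ and, for each slot, the slacks of (12):
$$g_y-L_\iota(y)-g_y^\iota-\mu_\iota,\qquad (L_\iota+f_x^\iota-f_x)(v)\quad(v\text{ a corner of }V_\iota).$$
A slack is set to zero unless the slot holds a point of $Q_\iota$ or $P_\iota$ respectively. Each slack is a combination of at most $C$ registers of size $C\kappa$. By (4), its coefficients are at most $C$ in absolute value. By Lemma 6(i), they are simple in $O(B)$ positions.

Choose a selected index $\iota$ of $\mathsf b$ whose child contains $(x,y)$, and write $y$ as a convex combination of the corners of that child. Add the slack for the slot of $y$ to the same combination of the slacks for the slot of $x$. If the coefficients of $\mathsf b$ are used in place of those of $\mathsf a$, the registers of $L_\iota$ cancel. By Lemma 7(ii),
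$$\Sigma(\mathsf b,x,y)+E^0\succeq\Sigma_\iota+\mu_\iota,\tag{16}$$
where $E^0$ has weight $O(B)$. Here $\Sigma_\iota$ computes $g_y^\iota-f_x^\iota(y)$ from the new registers, using the slots and coordinates of $\mathsf b$. If $\iota$ is flat, then $\Sigma_\iota=0$ and we are done.

*Second stage.* Otherwise, let $j$ and $\chi$ be the level and colour of $\mathsf b_\iota$, and consider the corresponding successor. Put $\zeta=C\kappa k^{-j-1}$. By Lemma 5, this bounds the size of every child state of level $j$. Let $\bar\kappa$ be the size of the successor's state if it comes from an index other than $\iota$, and $0$ otherwise. We have three implications.

1. If $\iota$ is selected for $\mathsf a$ with colour $\chi$, then $\mu_\iota\ge2\Gamma_{i+1}\bar\kappa$. This is Lemma 5.
2. If moreover a slot $\xi$ of $\mathsf a$ goes to a slot $\xi'$ of $\mathsf a_\iota$, then $|z-z'|\le7\bar\kappa$. Here $z$ is a register of $(f^\iota,g^\iota)$ at $\xi$, and $z'$ is the matching register of the successor at $\xi'$. Indeed $z=z'$ if $\mathsf a_\iota$ is hard, and $z=0$ otherwise.
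3. If $\iota$ is selected with colour $\chi$, and bit $\nu$ of $\mathsf a_\iota$ equals that of $\mathsf b_\iota$, then the successor's term $E'_\nu$ is at most $\bar\kappa$.

Without their hypotheses, these inequalities fail by at most $2\Gamma_{i+1}\zeta$, $C\zeta$ and $\zeta$ respectively. Each hypothesis holds for $\mathsf b$, with the slots of $x$ and $y$ in the second one. By Lemma 6(ii), each is simple in a set $I$ of $O(B^2k^{j+1})$ positions. The decrease in size exactly compensates for this number of positions:
$$\zeta\delta_I(\mathsf b)=Ck^{-j-1}\sum_{\nu\in I}E_\nu\quad\text{is an error of weight }O(B^2).$$
By Lemma 7(i), the three inequalities therefore hold for $\succeq$, up to errors. The weight is $O(B^2\Gamma_{i+1})$ for the first and $O(B^2)$ for the other two.

Let $\Sigma'$ be the successor's form for $(\mathsf b_\iota,x,y)$. It has the same coefficients as $\Sigma_\iota$, and they are at most $C$ in absolute value. By induction, $\Sigma'+E'\succeq0$ for an error $E'$ of the successor, of weight $\Gamma_{i+1}$. Add $\bar\kappa$ to the dictionary. Up to errors of total weight $O(B^2\Gamma_{i+1})$, we obtain
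$$\Sigma_\iota+\mu_\iota\ \succeq\ \Sigma'+(2\Gamma_{i+1}-C)\bar\kappa\ \succeq\ \Sigma'+E'\ \succeq\ 0 .$$
Together with (16), this proves the inequality if $A_0$ is large enough.

It remains to count. Each use of Lemma 7 is specified by an index, a colour, and at most one of the following: a slot $\xi$ with a slot $\xi'$ of the corresponding bucket, or a position $\nu$ with a value of that bit. The slots of $x$ and $y$ are never used together. The number of uses is thus $r$ times a moderate number, and each has moderate cost. □

**Proof of Theorem 1.** The first station always holds the root. If $\mathsf b$ is the word of the root, the error vanishes identically and $\Sigma(\mathsf b,x,y)=u_y-\ell_x(y)$. By Lemma 8, the union of the dictionaries of all roots satisfies the hypothesis of Lemma 2.

By Lemma 4(iii), the sum of $r'^{\,1+2/m}$ over the ranks $r'$ of the successors of a station of rank $r$ is $\lesssim r^{1+2/m}$. The depth is bounded. So, for a root with $N_0$ points, the ranks of all stations sum to $\lesssim(kN_0)^{1+2/m}$.

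The numbers $N_0$ are at most $N$ and sum to $O(BN)$. The whole dictionary therefore has size
$$\lesssim k^{a}N^{1+2/m},$$
where $a$ depends only on $m$. Choose $m\ge\max(2,4/\varepsilon)$, and then $M\ge2a/\varepsilon$. Since $k\le2N^{1/M}$, the theorem follows. □

The theorem has a purely geometrical consequence.

**COROLLARY 9** *Let $X$ be as in Theorem 1, with no three points collinear. The segments joining points of $X$ can be partitioned into at most $B^AN^{1+\varepsilon}$ families of pairwise crossing segments.*

**Proof of Corollary 9.** For each segment $[x,y]$, turn its line very slightly counterclockwise about the midpoint. Consider the datum given by the distance to the new line. Its slack at $(x',y')$ is positive exactly when this line separates $x'$ from $y'$.

Assign to the segment a dictionary function that occurs in $u_y-\ell_x(y)$ and is positive at this datum. If two segments receive the same function, each turned line separates the ends of the other segment. They cannot share an end, since each would then lie to the right of the other as seen from that end. Hence they cross. □

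### 5.4 Comment on the bibliography

Aguilera and Morin [1], Oberman [14], and Mérigot and Oudet [12] reduce the number of constraints by replacing $\mathcal C(X)$ with an approximating cone. Wachsmuth [19] uses convex elements of higher degree. Senapati and Blanchet [17] keep only the constraints between nearby points and control the resulting statistical error.

The closest result is that of Mirebeau [13]. He shows that the restriction of a given convex function to a grid lies in a subcone with $O(N\log^2N)$ constraints, on average over the position of the grid. That subcone depends on the function, and the construction uses the arithmetic of the grid. We know of no published exact description of subquadratic size for the whole cone.

Several ideas in the proof come from elsewhere.

- Shitov [18], and Kwan, Sauermann and Zhao [11], let distant groups of facets share variables, for polytopes of fixed dimension.
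- Pach, Rubin and Tardos [15] use a recursion on nearly ordered point sets to find one crossing family of size $N^{1-o(1)}$, with no assumption on the coordinates. Section 3 has to cover every pair, which is the purpose of the alternative between pinned and clean pairs.
- Property (2) is a form of the $\varepsilon$-net theorem [8].
- The passage from formulas to nonnegative factorizations in (15) follows Hrubeš [9].

## 6 Conclusion

For planar nodes with rational coordinates of logarithmic length, convexity can be imposed exactly by $N^{1+o(1)}$ linear inequalities, whatever their distribution. The discrete problems of [5] and [7], and convex regression with two regressors, can be written on such nodes in this size without changing their solutions. The quadratic number of constraints noted in [6] is thus a feature of the usual formulation and not of the cone.

The result has two limits. First, we count inequalities only: the equations may be dense and $A(\varepsilon)$ is large, so we claim no practical algorithm. Second, the binary length $B$ is used both in the geometrical decomposition and in Lemma 7. We do not know whether the bound $N^{1+o(1)}$ holds for arbitrary real coordinates.
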